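# On the P-completeness of power penalty methods for American options with general payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract** The power penalty method prices an American option by solving one nonlinear M-matrix equation per time step. Sun, Liu and Yang proposed a nonlinear Jacobi iteration for these equations, whose sweeps can be carried out in parallel. We prove a limit on any further parallelization. For every fixed rational exponent $k>1$, evaluating the implicit penalty scheme is P-complete when the payoff is part of the input and polynomially many bits of the result are required. This holds for one asset, constant Black–Scholes coefficients, a fixed penalty parameter and a time-independent payoff. Hence no algorithm evaluates the scheme in polylogarithmic time with polynomially many processors unless P = NC. The hard payoffs are exponentially large, and the result does not concern the standard put. For time-dependent payoffs, we also prove P-completeness of the binomial recursion and of the unpenalized implicit scheme with constant coefficients.

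**Keywords** American option pricing · Power penalty method · Parallel-in-time computation · P-completeness · Total positivity

**Mathematics Subject Classification** 90C33 · 68Q17 · 65Y05 · 91G60

## 1 Introduction

Power penalty methods replace the early exercise constraint of an American option by a nonlinear source term [15]. For one asset, an implicit discretization with $N$ nodes, $M$ time steps and zero boundary values gives the penalized equations

$$AV^m-\lambda[g-V^m]_+^{1/k}=V^{m-1},\quad m=1,\dots,M,\qquad V^0=g. \tag{1.1}$$

Here $A=(a_{ij})$ is a tridiagonal M-matrix, $g\in\mathbb R^N$ is the payoff, $\lambda>0$, $k\ge1$ and $[u]_+=\max\{u,0\}$. Each equation has a unique solution [10]. The nodes with $V_i^m<g_i$ form the computed exercise region. As $\lambda\to\infty$, one recovers the linear complementarity problems

$$\min\{AV^m-V^{m-1},\,V^m-g\}=0. \tag{1.2}$$

Sun, Liu and Yang [14] proved monotone convergence of the nonlinear Jacobi iteration for one step of (1.1). They preferred this iteration to nonlinear SOR because of its parallelism. The time steps, however, are still taken one after another. Without the penalty term this is unnecessary, since repeated squaring gives $A^{-M}g$ exactly in polylogarithmic parallel time. We ask whether some better method can do the same for (1.1).

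Several parallel algorithms are known for the unpenalized problem. Gu, Liu and Oosterlee [6] apply policy iteration to all time steps at once. For standard calls and puts, Ahmad et al. [1] evaluate lattice schemes with $O(M\log^2M)$ work and $O(M)$ parallel time. The closest lower bound we know in the literature is the P-completeness of Markov decision processes, due to Papadimitriou and Tsitsiklis [11]. It uses an arbitrary transition graph to represent a Boolean circuit. In (1.1) the graph is a path and the evolution preserves order, and such restrictions often make a problem easy. Monotone planar Boolean circuits can be evaluated in polylogarithmic parallel time (see [8]), and so can one-dimensional sandpiles [9].

We show that (1.1) can nevertheless evaluate every circuit when $k>1$ is rational, with the whole circuit stored in the payoff. The matrix may be any rational tridiagonal matrix satisfying

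$$\sum_j a_{ij}\ge1,\qquad a_{ij}\le-\frac1{cM}\quad(|i-j|=1),\qquad a_{ii}\le1+\frac{c\,i^2}{M} \tag{1.3}$$

for a fixed $c\ge1$, provided that $M$ exceeds a polynomial in the circuit size and $N\ge4M$. This covers the Black–Scholes discretization used in [14]. The result is a worst-case statement: it uses exponentially large payoffs and exponentially small tolerances.

Three classical ideas enter the proof. The first is Smale's observation [13] that a system with an order structure can have arbitrary dynamics on a set of unordered states. The others are Pólya's factorization of disconjugate operators [12], in its discrete form [7], and the total nonnegativity of discrete Green's functions [4].

In Sect. 2, we evaluate circuits by order-preserving operations on a row of real registers. Section 3 simulates these operations by time steps that are modified at selected points. In Sect. 4, we construct a single payoff for which the penalty term produces all the modifications, and we prove the main theorem. Section 5 treats the Black–Scholes scheme and the unpenalized problems.

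## 2 Computational power of nearest-neighbour programs

NC denotes computation in polylogarithmic time with polynomially many processors. P-hardness always refers to NC reductions. Rational numbers are written in binary, and $\|\cdot\|$ is the maximum norm or the induced matrix norm.

Products, powers, inverses and determinants of rational matrices can be computed in NC [3]. By interpolation, so can determinants whose entries are polynomials in one parameter. In this section, "sufficiently small" means smaller than the positive roots of polynomially many such polynomials. Cauchy's root bound then gives a suitable rational value in NC.

A *circuit* of size $s$ is a sequence of bits defined by $\xi_1=1$ and $\xi_{n+1}=1-\xi_u\xi_v$ for $1\le n<s$, where the indices $u,v\le n$ are given for each $n$. Computing its output $\xi_s$ is the NAND circuit value problem, which is P-complete [5].

A *program* acts on real registers $x_1,\dots,x_q$ by a sequence of instructions of the forms

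$$x_j\leftarrow t\,x_j\quad(t\ge0\text{ rational}),\qquad x_j\leftarrow x_j+x_{j\pm1},\qquad x_j\leftarrow[x_j]_+ .$$

Every program is order-preserving and positively homogeneous. A vector is stored in the first registers, and the remaining registers are zero.

For an $r\times n$ matrix $F$ with $r\ge n$, let $F[p,j]$ be the minor formed by the first $p$ columns and the rows $j,\dots,j+p-1$. We call $F$ *admissible* if all these minors are positive. We put $F[0,j]=1$ and write $J=\operatorname{diag}(1,-1,1,\dots)$ for any order. The first lemma shows that data stored in the form $JF\xi$ can be subjected to any linear map, at the cost of $n$ registers.

**Lemma 2.1** *Let $F$ be an admissible rational $r\times n$ matrix with $r>n$, and let $E$ be any rational $(r-n)\times n$ matrix. One can compute in NC a rational $\delta>0$ and a program that transforms $JF\xi$ into $\delta E\xi$ for every $\xi\in\mathbb R^n$.*

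*Proof* For $0\le p\le n$, there is a unique operator of the form

$$(L_pz)_j=z_{j+p}+\sum_{l=0}^{p-1}\alpha_{jl}z_{j+l},\qquad1\le j\le r-p,$$

that annihilates the first $p$ columns of $F$, because $F[p,j]\ne0$. For $p\ge1$, let $\omega$ be the image of the $p$th column under $L_{p-1}$. Row elimination gives $\omega_j=F[p,j]/F[p-1,j]>0$. By uniqueness,

$$(L_pz)_j=(L_{p-1}z)_{j+1}-\frac{\omega_{j+1}}{\omega_j}(L_{p-1}z)_j .$$

Suppose that the registers hold $(-1)^{p-1}JL_{p-1}z$. Perform $x_j\leftarrow(\omega_{j+1}/\omega_j)x_j+x_{j+1}$ for $j=1,\dots,r-p$ in this order, and clear $x_{r-p+1}$. The registers then hold $(-1)^pJL_pz$. Thus each admissible matrix yields a program that maps $Jz$ to $(-1)^nJL_nz$ for all $z$.

Since $F[n,j]\ne0$, we can solve row by row for an operator $(L'z)_j=\sum_{l=0}^{n-1}\alpha'_{jl}z_{j+l}$ such that $L'F=(-1)^nJE$. Let $F^\delta$ have the same first $n$ rows as $F$, and determine its other rows from the recurrence $(L_n+\delta L')F^\delta=0$. The entries of $F^\delta$ are polynomials in $\delta$, and $F^0=F$. Hence $F^\delta$ is admissible for sufficiently small $\delta>0$.

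By uniqueness, the operator of order $n$ belonging to $F^\delta$ is $L_n+\delta L'$. The program of $F^\delta$ therefore maps $JF\xi$ to $(-1)^nJ(L_n+\delta L')F\xi=\delta E\xi$. □

The next lemma evaluates one gate and restores the admissible form.

**Lemma 2.2** *Let $\rho\ge n+1$ and $u,v\le n$. One can compute in NC a $(\rho+n)\times n$ matrix $E$, an admissible $\rho\times(n+1)$ matrix $F'$ and a program on $2\rho$ registers with the following property. For every $\xi\in\{0,1\}^n$ with $\xi_1=1$, the program transforms $E\xi$ into $JF'(\xi_1,\dots,\xi_{n+1})^T$, where $\xi_{n+1}=1-\xi_u\xi_v$.*

*Proof* For $1\le j\le\rho$, define linear forms by

$$t_j=\xi_u-\xi_v,\quad t'_j=\xi_u-\xi_1\quad(j\text{ odd}),\qquad t_j=\xi_u+\xi_v-\xi_1,\quad t'_j=\xi_1\quad(j\text{ even}).$$

On the Boolean vectors under consideration,

$$[t_j]_+=t'_j+(-1)^{j-1}\xi_{n+1}. \tag{2.1}$$

Let $Q_\xi$ be the polynomial of degree less than $\rho$ with $Q_\xi(2j)=t_j$ for $1\le j\le\rho$. For $\epsilon>0$, put

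$$\Pi(y)=\prod_{j=1}^{\rho}(2j-y),\qquad \Phi_\xi(y)=\Pi(y)\sum_{i=1}^n\xi_iy^{i-1}+\epsilon Q_\xi(y).$$

The polynomial $\Phi_\xi$ depends linearly on $\xi$ and has degree less than $\rho+n$. Let $E\xi$ list its forward differences of orders $0,\dots,\rho+n-1$ at $y=1$.

For $p=2\rho-1,\dots,1$, perform $x_j\leftarrow x_j+x_{j-1}$ for $j=p+1,\dots,2\rho$. This reverses the construction of the difference table, so that afterwards $x_j=\Phi_\xi(j)$ for all $j\le2\rho$. In particular, $x_{2j}=\epsilon t_j$.

Write $y_j=2j-1$. Take the positive part of $x_{2j}$, multiply it by $|\Pi(y_j)|y_j^n$, add it to $x_{2j-1}$ and clear it. Then, for $j=2,\dots,\rho$, move the content of register $2j-1$ to register $j$ through the empty registers between them. The sign of $\Pi(y_j)$ is $(-1)^{j-1}$. By (2.1), register $j$ now holds

$$(-1)^{j-1}|\Pi(y_j)|\Big(\sum_{i=1}^n(y_j^{i-1}+\epsilon c_{ji})\xi_i+\epsilon y_j^n\xi_{n+1}\Big),$$

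with rational $c_{ji}$ independent of $\epsilon$ and $\xi$. This defines $F'$. After removing the positive row factors and the factor $\epsilon$ in the last column, we obtain at $\epsilon=0$ a Vandermonde matrix with increasing nodes. Hence $F'$ is admissible for sufficiently small $\epsilon>0$. □

**Theorem 2.1** *Given a circuit of size $s$, one can compute in NC a program and an initial vector $x^0$, with $\|x^0\|\le1$, for which the final value of $x_1$ is $2\xi_s-1$.*

*Proof* Put $r_n=s^2+1-n(n-1)$, so that $r_{n+1}=r_n-2n$ and $r_s=s+1$. Let $F_1$ be a column of $r_1$ ones, and let $x^0=JF_1$.

Suppose that the registers hold a positive multiple of $JF_n(\xi_1,\dots,\xi_n)^T$, where $F_n$ is admissible and has $r_n$ rows. Take $E$ and $F_{n+1}=F'$ from Lemma 2.2 with $\rho=r_{n+1}$. Since $\rho+n=r_n-n$, the programs of Lemmas 2.1 and 2.2 lead to the same situation for $n+1$. At $n=s$, apply Lemma 2.1 with $E\xi=2\xi_s-\xi_1$, and divide by the product of all the factors $\delta$.

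The matrix $F_{n+1}$ depends only on $s$, $n$ and the indices of one gate. All stages can therefore be constructed in parallel. □

## 3 Simulation of a program by implicit time steps

Fix the program of Theorem 2.1. Replace each instruction $x_j\leftarrow[x_j]_+$ by the pair $x_j\leftarrow4[x_j]_+$, $x_j\leftarrow x_j/4$. Let the result have $q$ registers and $K$ instructions, with all scale factors at most $2^b$ for an integer $b\ge2$. Append $x_1\leftarrow4[x_1]_+$ as instruction $K+1$.

We write instruction $\ell$ as $x^\ell=\sigma_\ell(T_\ell x^{\ell-1})$. For an addition, $T_\ell=I+e_je_{j\pm1}^T$ and $\sigma_\ell$ is the identity. Otherwise $T_\ell=I$. Each $\sigma_\ell$ acts componentwise, is positively homogeneous and is $2^b$-Lipschitz. Put

$$w=(b+2)K+q+4,\qquad W=(q+6K+6)w .$$

In this section and the next, we assume (1.3) together with

$$M\ge16c^2W^6,\qquad N\ge4M. \tag{3.1}$$

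Register $j$ is placed at node $jw$. Instruction $\ell$ is executed at time $m_\ell$, where

$$m_\ell=M-2(K+1-\ell)W,\qquad0\le\ell\le K+1.$$

Note that $m_0\ge2W$. The time steps will be modified on the set

$$Z=\{(i,m_\ell):1\le i\le W,\ 1\le\ell\le K+1\}.$$

**Lemma 3.1** *The matrix $B=A^{-(2W-1)}$ is nonnegative, has row sums at most one, and satisfies*

(i) *$B_{ij}\ge\frac12M^{-2|i-j|}$ for $i,j\le W$;*

(ii) *$\sum_{j:|j-i|\ge d}B_{ij}\le2M^{-d/2}$ for $d\ge1$ and $i+d\le W$;*

(iii) *$B_{il}B_{jj}\le B_{ij}B_{jl}$ whenever $j$ lies between $i$ and $l$.*

*Proof* By (1.3), $A^{-1}$ is nonnegative with row sums at most one, and so is $B$.

For $l\le W$ we have $a_{ll}\le1+1/(16W^4)$. Keep only the direct path from $i$ to $j$ in the Neumann series for $A^{-1}$, and use $(A^{-1})_{jj}\ge1/a_{jj}$ for the other factors of $B$. This gives

$$B_{ij}\ge(cM)^{-|i-j|}\big(1+1/(16W^4)\big)^{-3W},$$

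which implies (i).

For (ii), put $v_j=M^{(\min\{|j-i|,d\}-d)/2}$. If $|j-i|\ge d$, then $v_j=1$ is maximal, and so $(Av)_j\ge v_j$. Otherwise $j\le W$, and the moduli of the off-diagonal entries in row $j$ sum to at most $cW^2/M$. Neighbouring entries of $v$ have ratio at most $M^{1/2}$. Hence

$$Av\ge(1-cW^2M^{-1/2})v\ge\big(1-1/(4W)\big)v .$$

It follows that $Bv\le2v$, and the $i$th component gives (ii).

All minors of the inverse of a tridiagonal M-matrix are nonnegative [4]. By the Cauchy–Binet formula the same holds for $B$, and (iii) expresses this for a minor of order two. □

Let $G=(B_{iw,jw})_{i,j\le q}$, let $\Delta$ be its diagonal part, and put $\widehat G=\Delta^{-1}G$ and $\theta=4M^{-w/2}\le1$. By Lemma 3.1,

$$\tfrac12\le G_{jj}\le1,\qquad\tfrac12M^{-2w}\le\widehat G_{j,j\pm1}\le\theta .$$

**Lemma 3.2** *For each $\ell$ there is a diagonal matrix $D_\ell$, with diagonal entries in $[\frac12M^{-2w},1]$, such that $\|D_\ell^{-1}\widehat GD_\ell-T_\ell\|\le q\theta$. If $T_\ell=I$, we can take $D_\ell=I$.*

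*Proof* Let $T_\ell=I+e_je_{j'}^T$ with $|j-j'|=1$, and cut the index set between $j$ and $j'$. Give $D_\ell$ the entry $\widehat G_{jj'}$ on the side containing $j$, and the entry 1 on the other side. Then $D_\ell^{-1}\widehat GD_\ell$ has unit diagonal and $(j,j')$ entry 1. Its other entries next to the diagonal are at most $\theta$.

By Lemma 3.1(iii), each remaining entry is bounded by a product of at least two distinct entries next to the diagonal. It is therefore at most $\theta$. The same bounds apply when $T_\ell=D_\ell=I$. □

We now define the modified recursion. It depends on a partition $Z=Z_1\cup Z_2$ and on *gains* $d_z\in[0,\frac12]$ for $z\in Z_1$. Every point of $Z$ that is not at a register node belongs to $Z_1$ and has gain zero. Let $Y^m=0$ for $m<m_0$. Let $Y^{m_0}$ equal $D_1x^0$ on the register nodes and zero elsewhere. For $z=(i,m)$ with $m>m_0$, require

$$\begin{cases}(AY^m)_i=Y_i^{m-1},&z\notin Z,\\ Y_i^m=d_zY_i^{m-1},&z\in Z_1,\\ Y_i^m=[Y_i^{m-1}]_+/a_{ii},&z\in Z_2.\end{cases} \tag{3.2}$$

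These equations determine $Y$. They give $\|Y^m\|\le1$, since $Y_W^{m_\ell}=0$ and the principal submatrices of $A$ have inverses of norm at most one.

**Lemma 3.3** *One can compute in NC a partition with $(w,M)\in Z_2$, and rational gains, such that*

$$(2\xi_s-1)\,Y_w^{M-1}\ge\gamma:=\tfrac14M^{-3wK}.$$

*Proof* Let $y^\ell$ and $u^\ell$ be the restrictions of $Y^{m_\ell}$ and $Y^{m_\ell-1}$ to the register nodes. We have $Y^{m_\ell-1}=BY^{m_{\ell-1}}$, and $Y^{m_{\ell-1}}$ vanishes at all other nodes $i\le W$. Lemma 3.1(ii) with $d=W-qw$ gives

$$\|u^\ell-Gy^{\ell-1}\|\le2M^{-3(K+1)w}. \tag{3.3}$$

Put $D_{K+2}=I$. We choose the gains so that

$$y^\ell=\mu_\ell D_{\ell+1}\,\sigma_\ell(D_\ell^{-1}\Delta^{-1}u^\ell)\quad\text{for some }\mu_\ell\ge M^{-3w}. \tag{3.4}$$

If $\sigma_\ell$ is linear, take $\mu_\ell=M^{-3w}$. The required gains are then at most $2^{b+2}M^{-w}\le\frac12$. If the instruction is $x_j\leftarrow4[x_j]_+$, then $D_\ell=D_{\ell+1}=I$. In this case put $(jw,m_\ell)$ in $Z_2$ and take $\mu_\ell=G_{jj}/(4a_{jw,jw})\in[\frac1{16},\frac14]$. The other registers need the gains $\mu_\ell/G_{ii}\le\frac12$. All these numbers are computable in NC.

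Set $\gamma_0=1$ and $\gamma_\ell=\mu_1\cdots\mu_\ell$, and define

$$\hat x^\ell=D_{\ell+1}^{-1}y^\ell/\gamma_\ell,\qquad\hat u^\ell=D_\ell^{-1}\Delta^{-1}u^\ell/\gamma_{\ell-1}.$$

Then $\hat x^0=x^0$, and (3.4) reads $\hat x^\ell=\sigma_\ell(\hat u^\ell)$. By Lemma 3.2 and (3.3), for $\ell\le K+1$,

$$\|\hat u^\ell-T_\ell\hat x^{\ell-1}\|\le q\theta\|\hat x^{\ell-1}\|+8M^{-w}\le\theta\big(q\|\hat x^{\ell-1}\|+1\big).$$

Let $\Lambda=2^{b+2}$. The choice of $w$ gives $(q+1)\theta\Lambda^K\le\frac14$. Since $\|T_\ell\|\le2$, induction yields

$$\|\hat x^\ell\|\le\Lambda^\ell,\qquad\|\hat x^\ell-x^\ell\|\le(q+1)\theta\Lambda^\ell .$$

Consequently $\|\hat u^{K+1}-x^K\|\le2(q+1)\theta\Lambda^K\le\frac12$. The assertion follows from $x_1^K=2\xi_s-1$ and $Y_w^{M-1}=\gamma_KG_{11}\hat u_1^{K+1}$. □

## 4 The construction of the payoff

An *array* is a real function on $\{1,\dots,N\}\times\{1,\dots,M\}$. For a vector $g$ and an array $f$, let $U[g,f]$ be the solution of

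$$AU^m=U^{m-1}-(A-I)g+f^m,\qquad U^0=0. \tag{4.1}$$

It is linear in $(g,f)$, and $U[g,0]^m=(A^{-m}-I)g$. Put $\varphi(u)=\lambda[-u]_+^{1/k}$. Then (1.1) says that $U^m=V^m-g$ satisfies (4.1) with $f=\varphi(U)$.

We shall make $|U|$ very large outside $Z$, so that $\varphi$ is nearly constant under small perturbations there. On $Z$, we shall prescribe $U$ so that the slope of $\varphi$ produces the gains in (3.2). Two lemmas are needed.

**Lemma 4.1** *Suppose that $\widetilde U^0=0$ and that $\widetilde U$ satisfies (4.1) with $f=\varphi(\widetilde U)$ up to a residual of norm at most $\epsilon$. Then $U=V-g$ satisfies $\|U-\widetilde U\|\le M\epsilon$.*

*Proof* If $U^m-\widetilde U^m$ has a positive maximum $\delta$ at node $i$, then $(A(U^m-\widetilde U^m))_i\ge\delta$ and $\varphi(U_i^m)\le\varphi(\widetilde U_i^m)$. Hence $\delta\le\|U^{m-1}-\widetilde U^{m-1}\|+\epsilon$. A negative minimum is treated in the same way, and the claim follows by induction. □

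**Lemma 4.2** *The map $g\mapsto U[g,0]|_Z$ has a right inverse $S$. There is also a vector $h$ such that $H=U[h,0]$ vanishes on $Z$ and satisfies $|H_z|\ge1$ for all $z\notin Z$. Both $S$ and $h$ can be chosen rational and computed in NC.*

*Proof* We show that the functionals $g\mapsto U[g,0]_z$ with $z\in Z$ are independent, and that no functional with $z\notin Z$ lies in their span.

The entries of $A$ next to the diagonal are nonzero. Thus $e_i^T=e_1^T\pi_i(A)$ for a polynomial $\pi_i$ of degree exactly $i-1$. Moreover, the vectors $e_1^TA^j$, $-M\le j<W$, are independent, because $M+W\le N$. For $i\le W$, the functionals at $(i,m)$ therefore satisfy the same linear relations as the Laurent polynomials $\pi_i(x)(x^{-m}-1)$.

A combination of the functionals on $Z$ corresponds to

$$\sum_{\ell=1}^{K+1}Q_\ell(x)(x^{-m_\ell}-1),\qquad\deg Q_\ell<W. \tag{4.2}$$

Its exponents lie in the blocks $I_\ell=[-m_\ell,W-1-m_\ell]$ and $I_*=[0,W-1]$. Any two blocks are separated by at least $W$ integers. Hence (4.2) vanishes only if every $Q_\ell$ does, which proves independence.

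Suppose that (4.2) equals $\pi_i(x)(x^{-m}-1)$ with $i\le W$ and $1\le m\le M$. Then some $Q_\ell$ is nonzero. The interval $[-m,W-1-m]$ must meet $I_\ell$, and so it meets no other block. Thus the other $Q_{\ell'}$ vanish. Comparison on $I_*$ gives $Q_\ell=\pi_i$, and then $m=m_\ell$. Hence $(i,m)\in Z$.

Now let $i>W$. Put $j=i+M$ if $i+M\le N$, and $j=i-M$ otherwise. In both cases $j>M+W$. For $g=A^Me_j$, the array $U[g,0]^m=(A^{M-m}-A^M)e_j$ vanishes at all nodes up to $W$. At node $i$ it equals $-(A^M)_{ij}\ne0$ for every $1\le m\le M$.

It remains to compute $S$ and $h$. The pseudoinverse gives $S$, and it also gives the orthogonal projection onto the kernel of $g\mapsto U[g,0]|_Z$. Let $h(t)$ be the projection of $(1,t,\dots,t^{N-1})^T$. For each $z\notin Z$, the polynomial $U[h(t),0]_z$ is nonzero. Choose an integer $t$ beyond all their roots and rescale $h(t)$. □

We can now prove the main result.

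**Theorem 4.1** *Fix a rational $k>1$ and a constant $c\ge1$. There is a polynomial $M_0$ with the following property. Given a circuit of size $s$, integers $M\ge M_0(s)$ and $N\ge4M$, a rational $\lambda>0$, and a rational tridiagonal $N\times N$ matrix $A$ satisfying (1.3), one can compute in NC a rational payoff $g$, a node $w$ and an integer $\nu$ such that the solution of (1.1) satisfies*

$$V_w^M-g_w\ge2^{-\nu}\quad\text{if }\xi_s=1,\qquad V_w^M-g_w\le-2^{-\nu}\quad\text{if }\xi_s=0 .$$

*The integer $\nu$ is bounded by a polynomial in the length of the input.*

*Proof* The numbers $q$, $K$ and $b$ are polynomially bounded in $s$, so we can choose $M_0$ to ensure (3.1). Let $\eta\in(0,\frac12)$ be a parameter, and put $\beta=\min\{1,k-1\}$. Every constant implied by $O(\cdot)$ below is independent of $\eta$, and its logarithm is bounded by a fixed polynomial in the input length. The proof has four parts.

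*Part 1: the values on $Z$.* Let $Y$ be given by Lemma 3.3. Put $R_z=(AY^m-Y^{m-1})_i$ for $z=(i,m)\in Z$, and $R_z=0$ elsewhere. Let the array $X$ equal $AY^{m_0}$ at time $m_0$ and zero at all other times. Then

$$Y=U[0,R+X],\qquad\|R\|\le C:=\|A\|+1.$$

The array $X$ is computable in NC. The arrays $Y$ and $R$ are used only in the analysis.

At a register node in $Z$, both neighbouring values of $Y^m$ vanish, so $R_z=a_{ii}Y_i^m-Y_i^{m-1}$. At the other points of $Z$, both $Y_z$ and $d_z$ are zero. Hence (3.2) gives

$$Y_z=-\kappa_zR_z,\qquad\kappa_z:=\frac{d_z}{1-a_{ii}d_z}\in[0,2]\qquad(z\in Z_1), \tag{4.3}$$

$$Y_z=[Y_i^{m-1}]_+/a_{ii},\qquad R_z=[-Y_i^{m-1}]_+\qquad(z\in Z_2). \tag{4.4}$$

Let $\psi(p)=(p/\lambda)^k$ for $p\ge0$, so that $\varphi(-\psi(p))=p$. Define

$$p_z=\lambda(\lambda\kappa_z/k)^{1/(k-1)}+C\eta\quad(z\in Z_1),\qquad p_z=0\quad(z\in Z_2).$$

For $z\in Z_1$ we then have $\psi'(p_z-C\eta)=\kappa_z$.

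*Part 2: the payoff.* For an array $f$, put

$$g(f)=\eta^{-2}h-S\big(\psi(p)+U[0,f-\eta X]|_Z\big),\qquad\overline U(f)=U[g(f),f-\eta X].$$

Then $\overline U(f)=-\psi(p)$ on $Z$ for every $f$. There is a constant $\Gamma\ge1$, with $\Gamma=O(1)$, such that $\|H\|\le\Gamma$ and

$$\|\overline U(f)-\eta^{-2}H\|\le\Gamma(1+\|f\|),\qquad\|\overline U(f)-\overline U(f')\|\le\Gamma\|f-f'\|.$$

Define $f_0=0$ and $f_{t+1}=\varphi(\overline U(f_t))$. Since $k>1$, we may assume that $\eta$ is so small that

$$\Gamma\big(1+\lambda(2\Gamma\eta^{-2})^{1/k}\big)\le\tfrac12\eta^{-2}.$$

By induction, for all $t$,

$$\|f_t\|\le\lambda(2\Gamma\eta^{-2})^{1/k},\qquad\|\overline U(f_t)-\eta^{-2}H\|\le\tfrac12\eta^{-2}.$$

Outside $Z$, each $\overline U(f_t)$ therefore has the sign of $H$ and modulus at least $\frac12\eta^{-2}$. On each of the two half-lines $|u|\ge\frac14\eta^{-2}$, the Lipschitz constant of $\varphi$ is $O(\eta^{2-2/k})=O(\eta^\beta)$. On $Z$, the array $\overline U(f_t)$ does not depend on $t$. Hence $\|f_{t+1}-f_t\|=O(\eta^{\beta t-2})$ for each fixed $t$.

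Take $t=\lceil4/\beta\rceil$, which depends only on $k$. Write $f=f_t$, $\bar g=g(f)$ and $\overline U=\overline U(f)$. Then

$$\varphi(\overline U)=f+O(\eta^2),\qquad f=p\ \text{ on }Z,\qquad\overline U+\eta Y=U[\bar g,f+\eta R]. \tag{4.5}$$

Let $g$ be any rational vector with $\|g-\bar g\|\le\eta^2$.

*Part 3: comparison with the penalized solution.* Define

$$\widetilde U_z=\begin{cases}\overline U_z+\eta Y_z,&z\notin Z,\\-\psi(p_z+\eta R_z),&z\in Z_1,\\ \eta Y_z-\psi(\eta R_z),&z\in Z_2.\end{cases}$$

All arguments of $\psi$ are nonnegative. We claim that

$$\widetilde U=\overline U+\eta Y+O(\eta^{1+\beta}),\qquad\varphi(\widetilde U)=f+\eta R+O(\eta^{1+\beta}). \tag{4.6}$$

Outside $Z$, the first relation is exact. The second follows there from (4.5), $\|Y\|\le1$ and the Lipschitz bound for $\varphi$.

On $Z_1$, the second relation is exact. By (4.3) and the mean value theorem, the error in the first is $\eta R_z(\kappa_z-\psi'(\zeta))$ for some $\zeta\in[p_z-C\eta,p_z+C\eta]$. This is $O(\eta^{1+\beta})$, because $\psi'$ is $\beta$-Hölder on bounded intervals.

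On $Z_2$, the numbers $Y_z$ and $R_z$ are nonnegative and one of them is zero, by (4.4). So the second relation is again exact, and the error in the first is $O(\eta^k)$. This proves (4.6).

By (4.5) and (4.6), Lemma 4.1 applies with residual $O(\eta^{1+\beta})$. Hence $U=V-g$ satisfies $U=\widetilde U+O(\eta^{1+\beta})$. Subtracting the equations for $U$ and $\widetilde U$ also gives $\varphi(U)=\varphi(\widetilde U)+O(\eta^{1+\beta})$.

Consider $z=(w,M)\in Z_2$. If $\xi_s=1$, then Lemma 3.3 and (4.4) give $\widetilde U_z\ge\eta\gamma/2$, and so $U_z\ge\eta\gamma/4$ for small $\eta$. If $\xi_s=0$, then $\varphi(\widetilde U_z)=\eta R_z\ge\eta\gamma$. For small $\eta$ it follows that $\varphi(U_z)\ge\eta\gamma/2$, that is, $U_z\le-\psi(\eta\gamma/2)$.

*Part 4: the cost of the construction.* All smallness conditions hold for $\eta=2^{-e}$, where $e$ is a sufficiently large fixed polynomial in the input length. This also gives a polynomial bound for $\nu$.

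The vector $\bar g$ is obtained in a number of stages that depends only on $k$. Each stage either applies a rational affine map computed in NC, or takes componentwise positive parts and fixed positive rational powers. Such powers can be approximated in NC by Newton's method. All quantities are exponentially bounded. On this range each stage is Hölder continuous, with a fixed exponent and an exponentially bounded constant. Polynomially many working bits therefore suffice to compute $g$ in NC. □

**Remark 4.1** The proof uses two properties that hold only for $k>1$: the derivative $\psi'$ takes every value in $[0,\infty)$, and $\varphi'$ tends to zero at $-\infty$. The payoff has size of order $\eta^{-2}$, so $\lambda$ is not large relative to the data. Theorem 4.1 thus concerns the cost of solving (1.1), and does not assert that (1.1) approximates (1.2) well on these instances. For time-independent payoffs, we leave open both the case $k=1$ and problem (1.2).

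## 5 Consequences for American option pricing

### 5.1 The fitted finite volume scheme

We take the scheme in [14, Sect. 5.1] with the parameters of the experiments there: interest rate $0.1$, volatility $0.2$ and maturity $0.25$. We use $N$ equally spaced interior nodes, $M$ equal time steps and zero boundary values. If $\lambda_0$ is the penalty parameter of the differential equation, the scheme is (1.1) with

$$A=I+\frac1{4M}\mathcal E,\qquad\lambda=\frac{\lambda_0}{4M}.$$

The entries of $\mathcal E$ are

$$\mathcal E_{i,i-1}=-\frac{0.06\,(i-\frac12)(i-1)^3}{i^3-(i-1)^3}\quad(i\ge2),\qquad\mathcal E_{i,i+1}=-\frac{0.06\,(i+\frac12)(i+1)^3}{(i+1)^3-i^3},$$

and $\mathcal E_{ii}=0.1-\mathcal E_{i,i-1}-\mathcal E_{i,i+1}$. The boundary coefficients $\mathcal E_{1,0}=0.01$ and $\mathcal E_{N,N+1}$ enter the matrix only through its diagonal.

**Corollary 5.1** *Fix rational numbers $k>1$ and $\lambda_0>0$. The input consists of $M$, $N$ and $\nu$ in unary, a rational payoff $g$ and a node $i$, with the promise that $|V_i^M-g_i|\ge2^{-\nu}$. For the above scheme, deciding whether $V_i^M<g_i$ is P-complete, even when $N=4M$. In particular, $V^M$ cannot be computed within $2^{-\nu}$ in NC unless P = NC.*

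*Proof* The entries of $\mathcal E$ next to the diagonal are negative and of exact order $i^2$, and its row sums are at least $0.09$. Thus (1.3) holds with an absolute constant $c$. Hardness follows from Theorem 4.1, since P is closed under complementation.

For the upper bound, the nonlinear Jacobi iteration of [14] is a contraction in the maximum norm with factor at most $1-1/\max_ia_{ii}$. Its scalar equations can be solved by bisection. Since $a_{ii}\le1+cN^2$, polynomially many sweeps per time step give any polynomial number of bits. Lemma 4.1 controls the accumulated error. □

**Remark 5.1** The payoff can be made positive if a nonzero value is allowed at the upper boundary. The solution $v$ of $\mathcal Ev=-\mathcal E_{N,N+1}e_N$ is positive. Adding $tv$ to $g$, and $t$ to that boundary value, leaves $V-g$ unchanged.

### 5.2 Complementarity problems with time-dependent payoffs

When the payoff may depend on time, Theorem 2.1 also gives a lower bound without any penalty term. Fix rational numbers $\alpha_-,\alpha_+>0$. With $V^0=g^0$ and zero boundary values, consider either the binomial recursion

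$$V_i^m=\max\{g_i^m,\ \alpha_-V_{i-1}^{m-1}+\alpha_+V_{i+1}^{m-1}\},\qquad\alpha_-+\alpha_+\le1, \tag{5.1}$$

or the implicit scheme

$$\min\{AV^m-V^{m-1},\,V^m-g^m\}=0,\qquad A=\operatorname{tridiag}(-\alpha_-,a,-\alpha_+), \tag{5.2}$$

with a fixed rational $a\ge1+\alpha_-+\alpha_+$.

**Theorem 5.1** *For each of (5.1) and (5.2), it is P-complete to decide whether $V_i^M>g_i^M$, given rational vectors $g^0,\dots,g^M$ and a node $i$.*

*Proof* Both schemes have the form $\min\{AV^m-A'V^{m-1},V^m-g^m\}=0$, where $A'\ge0$ and $\|A'\|\le1$, and where $A=I$ for (5.1). All time steps together form one complementarity problem with an M-matrix, which is solvable in polynomial time [2].

For hardness, label each point $(i,m)$ with $m\ge1$ as *open*, *closed* or a *gate*. Given $Y^0$ with $\|Y^0\|\le1$, write $R^m=AY^m-A'Y^{m-1}$. Define $Y$ by $R=0$ at open points, $Y=0$ at closed points, and $\min\{R,Y\}=0$ at gates. The maximum principle gives $\|Y\|\le1$. Let

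$$\overline V^0=0,\qquad A\overline V^m=A'\overline V^{m-1}+(\|A\|+1)\mathbf 1^m_{\rm closed},$$

and take $g^0=Y^0$ and $g^m=\overline V^m-\mathbf 1^m_{\rm open}$. These payoffs are computable in NC. Checking the three labels shows that $V=\overline V+Y$. It therefore suffices to realize the program of Theorem 2.1 by a labelling.

We store numbers in *tokens*, which occupy nodes of equal parity. A *move* lasts one time step for (5.1) and two for (5.2). In a move, a token passes from $i$ to $i-1$ or $i+1$, or splits into both; or two tokens at $i\pm1$ merge at $i$.

For (5.1), we open only the destinations. For (5.2), we first open three consecutive nodes centred at $i$, and then only the destinations. For a single token, the triple may instead be centred at its destination. All other points are closed.

Tokens are kept far apart, except for a pair being split or merged. Such a pair passes between $i\pm1$ and $i\pm2$ through the triples centred at $i\pm2$, which are separated by the closed node $i$. Hence different operations do not interact.

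A step to the right multiplies a value by $\tau\alpha_-$, and a step to the left by $\tau\alpha_+$. Here $\tau=1$ for (5.1), and inversion of the $3\times3$ block gives $\tau=1/(a(a^2-2\alpha_-\alpha_+))$ for (5.2). Start at even nodes, and divide the value at node $i$ after $t$ moves by

$$\tau^t\alpha_-^{(t+i)/2}\alpha_+^{(t-i)/2}.$$

In these units, moving preserves a value, splitting copies it, and merging adds two values. Labelling a destination as a gate in the last step of a move takes the positive part, and closing it produces zero.

Keep register $j$ near node $100j$, where it waits by moving back and forth. Choose $Y^0$ to represent a small positive multiple of $x^0$. To add a neighbouring register, split it, carry the copy over and merge. Doubling is a split followed by a merge. Horner's rule therefore multiplies a register by a $b$-bit integer in $O(b)$ moves, using one auxiliary token beside it. To scale a register by $u/v$, multiply it by $u$ and all other registers by $v$; the common factor is harmless by homogeneity.

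This labelling has polynomial size and can be written down in NC. End it with a gate on the first register. At that point $V-g=Y$, which is positive exactly when $\xi_s=1$. □
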